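# Random Binary Linear Systems with a Canonical Polyadic Decomposition Constrained Solution: Hardness under the Low-Noise LPN Assumption

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Consider a linear system whose solution is an $n\times\cdots\times n$ tensor of fixed order $N\geq 2$ and bounded rank. A random system with $O(n)$ equations determines the solution, yet the known polynomial-time algebraic methods need a constant fraction of $n^N$ equations. We show that over the field $\mathbb F_2$ the exponent $N$ cannot be lowered by any polynomial-time algorithm, provided that learning parity with noise (LPN) is hard in dimension $k$ at noise rate $k^{-\theta}$ for every $\theta<1$. Under this assumption, a uniformly random system with a planted rank-1 solution and at most $n^{N-\varepsilon}$ equations is indistinguishable from a system with a random right-hand side. In particular, the hardness of uniformly random binary quadratic systems, a basic assumption of multivariate cryptography, follows from low-noise LPN. The reduction uses fast rectangular matrix multiplication to hide low-rank slices in the coefficient tensor. Assuming low-noise LPN over large prime fields, it gives the same exponent for exact rational algorithms on real data.

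KEY WORDS: linear systems; multilinear systems; tensor decompositions; average-case complexity; learning parity with noise; MinRank

## 1. INTRODUCTION

Boussé, Vervliet, Domanov, Debals and De Lathauwer [1] studied linear systems whose solution has a canonical polyadic decomposition (CPD):

$$\mathbf A\mathbf x=\mathbf b\quad\text{with}\quad \mathbf x=\sum_{r=1}^R\mathbf u_r^{(1)}\otimes\cdots\otimes\mathbf u_r^{(N)}.\tag{1}$$

They call (1) an LS-CPD. Let the factor vectors have length $n$, so that $\mathbf A$ has size $M\times K$ with $K=n^N$. For generic $\mathbf A$, about $RNn$ equations determine $\mathbf x$ [1, 2]. The algebraic method of [1], however, needs $M$ to be proportional to $K$, even though it treats only $R=1$. This leaves the main computational question open: how underdetermined can an efficiently solvable LS-CPD be?

Later algebraic methods have changed only the constant of proportionality. Recovery guarantees for a constant fraction of $K$ equations are given in [3, 4], and any fixed positive fraction suffices to certify that a generic system has no rank-1 solution [5]. NP-hardness [6] does not explain the gap, since it concerns worst-case coefficients.

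The question is equally basic over finite fields, where norms and convex relaxations are unavailable. The symmetric system $\mathbf A(\mathbf u\otimes\mathbf u)=\mathbf b$, whose real version appears in [1, Section 5.2], is then the multivariate quadratic (MQ) problem. Linearization is expected to solve it in polynomial time when $M$ is proportional to $n^2$ [7]. Its hardness for uniformly random $\mathbf A$ and smaller $M$ is used in cryptography as an assumption in its own right [8]. Decoding problems can be written as low-rank problems [9, 10] or as quadratic systems [11], and sparse noise can be generated by quadratic maps [12]. These constructions produce highly structured instances. We know of no earlier reduction from decoding to uniformly random MQ.

In this paper we give such a reduction, for every order $N$. We start from learning parity with noise (LPN), which is the problem of decoding a random linear code, at a low noise rate. If this problem is hard, then over $\mathbb F_2$ no efficient algorithm can even detect the planted solution of a uniformly random LS-CPD with $M\leq n^{N-\varepsilon}$ equations. Gaussian elimination succeeds with $n^N+n$ equations, so the exponent is exact.

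The difficulty is that LPN supplies linear equations of which a few are wrong, whereas we need uniformly random polynomial equations that are all correct. A product of $N$ noisy linear equations is wrong only if all its factors are wrong. It therefore helps to imitate a random system using substantially fewer than $n^N$ products. We do this by hiding low-rank slices in the coefficient tensor. The main step is an average-case reduction from LPN to the MinRank problem, in which the saving comes from fast rectangular matrix multiplication.

The idea of using LPN to replace a random matrix by one with hidden structure goes back to Alekhnovich [13], and it is applied recursively in [14, 15]. Planting hidden vectors in a subspace one at a time is also a known technique, see, e.g., [16].

The rest of this section fixes notation and states the two ingredients taken from the literature. Section 2 contains the main theorem and Section 3 its proof. Applications are given in Section 4, and open questions in Section 5.

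### 1.1. Notation and definitions

We write $\mathbb F=\mathbb F_q$ with $q$ prime. The prime may depend on $n$. All dimensions, and $\log q$, are bounded by polynomials in $n$, and estimates are meant for large $n$. We identify an outer product with its vectorization.

A quantity is *negligible* if it is $n^{-\omega(1)}$. An event has *overwhelming* probability if its complement has negligible probability. *Efficient* means computable by randomized Boolean circuits of polynomial size.

**Definition 1.** Random variables $X$ and $Y$ are *indistinguishable*, written $X\approx Y$, if every efficient test accepts them with probabilities that differ by a negligible amount.

We use the standard rules for this relation. It is preserved by efficient randomized maps. It may be verified conditionally on each value of a variable that has the same distribution on both sides. Finally, polynomially many replacements may be made one after another (the *hybrid argument*).

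### 1.2. Prerequisites

A *noise vector of rate $\eta$* has independent entries, each uniform in $\mathbb F$ with probability $\eta$ and zero otherwise.

**Assumption $\mathrm{LPN}_q$.** Let $\kappa>\delta>0$ be any constants, let $k=\lceil n^\kappa\rceil$, and let $m$ be polynomially bounded. Let $\mathbf H\in\mathbb F^{m\times k}$, $\mathbf s\in\mathbb F^k$ and $\mathbf v\in\mathbb F^m$ be uniform, and let $\mathbf e$ be a noise vector of rate $n^{\delta-\kappa}$, all independent. Then

$$(\mathbf H,\mathbf H\mathbf s+\mathbf e)\approx(\mathbf H,\mathbf v).$$

For $q=2$ this is ordinary LPN [17] at noise rate $k^{-\theta}$, assumed for every $\theta<1$. It is stronger than the case $\theta=1/2$ used in [13]. The best known attacks, such as information set decoding [18], take time $\exp(k^{1-\theta+o(1)})$. LPN over large prime fields is discussed in [12].

The second ingredient is Coppersmith's theorem [19], see also [20]. Over any field, for every $\delta>0$ and $t\leq d^{0.17}$, the product of a $d\times t$ and a $t\times d$ matrix has bilinear rank $O(d^{2+\delta})$. Cutting a $d\times J$ output into square blocks gives the following form.

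**Lemma 1.** Let $\delta>0$ and $t\leq\min(d,J)^{0.17}$. There are $\rho=O(dJn^\delta)$ triples of linear forms over $\mathbb F$ such that

$$\sum_{l=1}^d\sum_{i=1}^t\sum_{j=1}^J s_{li}\,g_{lj}\,v_{ij}=\sum_{\sigma=1}^{\rho}\varphi_\sigma(s)\,\psi_\sigma(g)\,\chi_\sigma(v).\tag{2}$$

The implied constant can be taken independent of $q$. Indeed, for fixed $\delta$ the bound follows from tensor powers of one identity over $\mathbb Q$. That identity can be reduced modulo all but finitely many primes, and the remaining primes are treated individually.

## 2. RANDOM LINEAR SYSTEMS WITH A CPD CONSTRAINED SOLUTION

Subsection 2.1 defines the random model and records its two elementary thresholds. The main result is stated in Subsection 2.2.

### 2.1. Definition and uniqueness

**Definition 2.** A *random binary LS-CPD* is a pair $(\mathbf A,\mathbf A\mathbf x)$, where $\mathbf A\in\mathbb F_2^{M\times K}$ is uniform and $\mathbf x$ is given by (1) with independent uniform factor vectors in $\mathbb F_2^n$. In the *symmetric* version, $R=1$ and $\mathbf x=\mathbf u^{\otimes N}$ with $\mathbf u$ uniform.

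There are at most $2^{RNn}$ tensors of rank at most $R$. Each of them, other than $\mathbf x$, satisfies the system with probability $2^{-M}$. Hence the solution is unique with overwhelming probability once $M\geq(RN+1)n$.

If $M\geq K+n$, then $\mathbf A$ has full column rank with overwhelming probability. In that case $\mathbf x$ can be found by ignoring its structure, which is the naive method of [1].

### 2.2. Main result

**Theorem 1.** Assume $\mathrm{LPN}_2$. Fix $N\geq2$ and $0<\varepsilon<1$, and let $R\geq1$ and $M\leq n^{N-\varepsilon}$. A random binary LS-CPD, symmetric or not, satisfies

$$(\mathbf A,\mathbf A\mathbf x)\approx(\mathbf A,\mathbf b),$$

where $\mathbf b\in\mathbb F_2^M$ is uniform and independent of $\mathbf A$. If moreover $M\geq(RN+1)n$, then every efficient algorithm recovers $\mathbf x$ with only negligible probability.

## 3. THE REDUCTION

We hide one low-rank matrix in a random subspace in Subsection 3.1, and many low-rank slices in a random tensor in Subsection 3.2. In Subsection 3.3 these slices are used to turn noisy linear equations into exact polynomial equations. Theorem 1 is deduced in Subsection 3.4.

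### 3.1. Hiding one low-rank matrix

**Definition 3.** An efficiently samplable random matrix $\mathbf X\in\mathbb F^{I\times J}$ is *$k$-hidden* if

$$\Big(\mathbf Z_1,\ldots,\mathbf Z_k,\ \sum_{i=1}^ks_i\mathbf Z_i+\mathbf X\Big)\approx(\mathbf Z_1,\ldots,\mathbf Z_k,\mathbf Z_{k+1}).\tag{3}$$

Here the $\mathbf Z_i\in\mathbb F^{I\times J}$ and $s_i\in\mathbb F$ are uniform, and all variables are independent.

A $k$-hidden matrix is $k'$-hidden for every $k'\geq k$, since we can append further terms $s_i\mathbf Z_i$ ourselves. Also, (3) extends to polynomially many sums that share $\mathbf Z_1,\ldots,\mathbf Z_k$ and use independent copies of $(\mathbf s,\mathbf X)$. This follows from the hybrid argument, because such sums can be sampled from $\mathbf Z_1,\ldots,\mathbf Z_k$.

**Theorem 2.** Assume $\mathrm{LPN}_q$. Let $\alpha,\beta,\kappa>0$ be constants with $\alpha<\kappa+\beta$. There is a $\gamma>0$ such that, for all $I=O(n^\alpha)$ and $J=O(n^\beta)$, some random $I\times J$ matrix of rank at most $n^{\beta-\gamma}$ is $\lceil n^\kappa\rceil$-hidden.

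The theorem cannot be extended to $\alpha>\kappa+\beta$. In that range, with $I\sim n^\alpha$ and $J\sim n^\beta$, the $(k+1)J$ columns on the right of (3) are independent with overwhelming probability. Those on the left are dependent whenever $\operatorname{rank}\mathbf X<J$.

Fast matrix multiplication enters through the next lemma.

**Lemma 2.** Let $d,t,J,\rho$ be as in Lemma 1. From $\mathbf G_1,\ldots,\mathbf G_d\in\mathbb F^{I\times J}$ one can efficiently compute matrices $\mathbf W_1,\ldots,\mathbf W_\rho\in\mathbb F^{I\times tJ}$ of rank at most one whose span contains every block matrix

$$\Big[\ \sum_l s_{l1}\mathbf G_l\ \Big|\ \cdots\ \Big|\ \sum_l s_{lt}\mathbf G_l\ \Big],\qquad s\in\mathbb F^{d\times t}.\tag{4}$$

*Proof.* Substitute $g_{lj}=(\boldsymbol\xi^{\mathrm T}\mathbf G_l)_j$ in (2), with $\boldsymbol\xi\in\mathbb F^I$. The left-hand side becomes the bilinear form in $(\boldsymbol\xi,v)$ whose matrix is (4). Each $\psi_\sigma(g)\chi_\sigma(v)$ becomes a linear form in $\boldsymbol\xi$ times a linear form in $v$, independent of $s$. Let $\mathbf W_\sigma$ be its matrix. □

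*Proof of Theorem 2.* Fix $\alpha$, and call $(\kappa,\beta)$ *good* if the conclusion holds for this pair. It suffices to obtain the rank bound with overwhelming probability, because $\mathbf X$ can be replaced by zero when the bound fails. Write $k=\lceil n^\kappa\rceil$.

**Step 1: every pair with $\kappa>\alpha$ is good.** Take $0<\delta<\kappa-\alpha$, and let the entries of $\mathbf X$ form a noise vector of rate $n^{\delta-\kappa}$. Then (3) is $\mathrm{LPN}_q$ with $m=IJ$. Let $0<\gamma<\min(\beta,\kappa-\alpha-\delta)$. By Chernoff's bound, $\mathbf X$ has at most $n^{\beta-\gamma}$ nonzero entries with overwhelming probability.

**Step 2: exchanging dimension for width.** Suppose that

$$0<c<\tau,\qquad 6\tau\leq\min(\kappa,\beta-\tau),$$

and that $(\kappa+\tau-c,\ \beta-\tau)$ is good with constant $\gamma'$. We show that $(\kappa,\beta)$ is good.

Put $\delta=\min(c,\gamma')/4$ and

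$$d=\lceil n^{\kappa+\tau-c}\rceil,\qquad t=\lceil n^\tau\rceil,\qquad J'=\max\big(\lceil J/t\rceil,\lceil n^{\beta-\tau}\rceil\big).$$

We construct a $k$-hidden matrix with $tJ'\geq J$ columns. Surplus columns can be deleted afterwards.

By hypothesis there is a $d$-hidden $I\times J'$ matrix $\mathbf X'$ of rank at most $n^{\beta-\tau-\gamma'}$. Choose uniform matrices $\mathbf G=(\mathbf G_1,\ldots,\mathbf G_d)$ of size $I\times J'$. Since $1/6<0.17$, Lemma 2 applies. It gives $\mathbf W_1,\ldots,\mathbf W_\rho$ with

$$\rho=O(n^{\kappa+\beta-c+\delta}).$$

Let $\mathbf E_1,\ldots,\mathbf E_{4k}$ be independent of each other and of $\mathbf G$, each consisting of $t$ independent copies of $\mathbf X'$ placed side by side. Each has rank $O(n^{\beta-\gamma'})$.

*Claim.* Fix $\Lambda\subseteq\{1,\ldots,4k\}$ with $|\Lambda|\geq2k$, and let $j\leq k+1$. Take $j$ independent uniform linear combinations of all the $\mathbf W_\sigma$ and of the $\mathbf E_\nu$ with $\nu\in\Lambda$. These combinations are indistinguishable from $j$ independent uniform matrices, even when $\mathbf G$ is given.

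To prove the claim, add to each $\mathbf E_\nu$ a matrix (4) with fresh uniform coefficients, and call the result $\mathbf Y_\nu$. Using $\mathbf Y_\nu$ in place of $\mathbf E_\nu$ does not change the joint distribution of $\mathbf G$ and the combinations. The difference lies in the span of the $\mathbf W_\sigma$ and is absorbed by their uniform coefficients.

Since $\mathbf X'$ is $d$-hidden, the $\mathbf Y_\nu$ are indistinguishable from independent uniform matrices given $\mathbf G$. The $\mathbf W_\sigma$ are computed from $\mathbf G$ alone, so we may make this replacement inside the combinations. The $|\Lambda|\times j$ matrix of coefficients of the $\mathbf Y_\nu$ has rank $j$ except with probability at most $2^{1-k}$. When it does, the combinations are uniform and independent of each other and of $\mathbf G$. This proves the claim.

We now pass from the right-hand side of (3) to the left-hand side in three moves.

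1. By the claim, $k+1$ uniform matrices are indistinguishable from $k+1$ uniform combinations $\mathbf T_1,\ldots,\mathbf T_{k+1}$ of the whole list $\mathbf W_1,\ldots,\mathbf W_\rho,\mathbf E_1,\ldots,\mathbf E_{4k}$.

2. Let the columns of $\mathbf H\in\mathbb F^{(\rho+4k)\times k}$ be the coefficient vectors of $\mathbf T_1,\ldots,\mathbf T_k$. By $\mathrm{LPN}_q$, we may replace the coefficient vector of $\mathbf T_{k+1}$ by $\mathbf H\mathbf s+\mathbf e$, with noise rate $n^{\delta-\kappa}$. Then
$$\mathbf T_{k+1}=\sum_{i=1}^ks_i\mathbf T_i+\mathbf X,\qquad \mathbf X=\sum_\sigma e_\sigma\mathbf W_\sigma+\sum_\nu e_{\rho+\nu}\mathbf E_\nu.$$

3. Condition on $\mathbf e$ and put $\Lambda=\{\nu:e_{\rho+\nu}=0\}$. With overwhelming probability, $|\Lambda|\geq2k$. The matrix $\mathbf X$ depends only on $\mathbf G$ and on the $\mathbf E_\nu$ with $\nu\notin\Lambda$. Apply the claim to the parts of $\mathbf T_1,\ldots,\mathbf T_k$ that involve the $\mathbf W_\sigma$ and the $\mathbf E_\nu$ with $\nu\in\Lambda$. It allows us to replace $\mathbf T_1,\ldots,\mathbf T_k$ by uniform matrices that are independent of $(\mathbf s,\mathbf X)$.

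Hence $\mathbf X$ is $k$-hidden. With overwhelming probability it involves $O(n^{\beta-c+2\delta})$ of the $\mathbf W_\sigma$ and $O(n^\delta)$ of the $\mathbf E_\nu$. Therefore

$$\operatorname{rank}\mathbf X=O\big(n^{\beta-c+2\delta}+n^{\beta-\gamma'+\delta}\big)=O(n^{\beta-2\delta}),$$

and $(\kappa,\beta)$ is good with $\gamma=\delta$.

**Step 3: iteration.** Let $\alpha<\kappa+\beta$. Choose $\beta_0$ with $0<\beta_0<\min(\beta,\kappa+\beta-\alpha)$. Choose an integer $S$ so large that $\tau=(\beta-\beta_0)/S$ satisfies $6\tau\leq\min(\kappa,\beta_0)$. Finally, choose $0<c<\tau$ so small that $\kappa+S(\tau-c)>\alpha$. Consider the pairs

$$\big(\kappa+j(\tau-c),\ \beta-j\tau\big),\qquad 0\leq j\leq S.$$

The last pair is good by Step 1. Applying Step 2 a total of $S$ times shows that the first pair is good. □

### 3.2. Hiding many low-rank slices

**Lemma 3.** Suppose that some $I\times J$ random matrix of rank at most $r$ is $k$-hidden, where $J\geq n$, $r\leq J/2$ and $k\leq n$. Then there is an efficiently samplable distribution $\mathcal D$ on $\mathbb F^{I\times r}$ with the following property.

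Let $V$ be a vector space of dimension at most $n+1$. Let $y_i\in V$, $\mathbf Z_i\in\mathbb F^{I\times J}$ and $\mathbf B_i\in\mathbb F^{r\times J}$ be uniform, and let $\mathbf C_i\sim\mathcal D$, all independent. Then

$$\sum_{i=1}^{k}y_i\otimes\mathbf Z_i+\sum_{i=k+1}^{2n}y_i\otimes\mathbf C_i\mathbf B_i\tag{5}$$

is indistinguishable from a uniform element of $V\otimes\mathbb F^{I\times J}$.

*Proof.* Factor the hidden matrix as $\mathbf X=\mathbf C\mathbf B_0$, where $\mathbf B_0\in\mathbb F^{r\times J}$ has rank $r$. Let $\mathcal D$ be the distribution of $\mathbf C$.

Multiply all matrices in (3) on the right by one uniform invertible matrix $\mathbf Q$. The matrices $\mathbf Z_i\mathbf Q$ are uniform and independent of $(\mathbf X,\mathbf Q)$. The matrix $\mathbf B_0\mathbf Q$ is independent of $\mathbf C$ and uniform among the matrices of rank $r$. Its statistical distance from a uniform matrix $\mathbf B$ is at most $q^{r-J}$. Thus $\mathbf C\mathbf B$ is $k$-hidden, and hence $j$-hidden for $k\leq j<2n$. It follows that

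$$\sum_{i=1}^{j+1}y_i\otimes\mathbf Z_i\ \approx\ \sum_{i=1}^{j}(y_i+s_iy_{j+1})\otimes\mathbf Z_i+y_{j+1}\otimes\mathbf C\mathbf B.$$

The vectors $y_i+s_iy_{j+1}$, together with $y_{j+1}$, are again independent and uniform. We may therefore replace the last uniform slice by $\mathbf C\mathbf B$.

Doing so for $j=2n-1,\ldots,k$ shows that (5) is indistinguishable from $\sum_{i=1}^{2n}y_i\otimes\mathbf Z_i$. This sum is uniform whenever the $y_i$ span $V$, which happens with overwhelming probability. □

### 3.3. From noisy linear equations to exact polynomial equations

Let $\mathcal P_N$ be the space of polynomial functions of degree at most $N$ on $\mathbb F^n$. Let $\mathcal P_N(\mathbf u)$ be the subspace of functions that vanish at $\mathbf u$.

An *$\eta$-noisy equation for $\mathbf u$* is an affine function $y=\ell+e$, where $\ell$ is uniform in $\mathcal P_1(\mathbf u)$ and $e$ is an independent noise entry of rate $\eta$. An LPN row $(\mathbf h^{\mathrm T},v)$ with secret $\mathbf u$ gives such an equation, namely $y(\mathbf z)=v-\mathbf h^{\mathrm T}\mathbf z$. A uniform row gives a uniform element of $\mathcal P_1$.

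**Lemma 4.** Assume $\mathrm{LPN}_q$. Fix $N\geq1$ and $0<\varepsilon<1$, and let $M=\lfloor n^{N-\varepsilon}\rfloor$. There are a constant $0<\gamma<1$ and an efficient procedure that maps polynomially many affine functions to a system $F\in\mathcal P_N^M$, with the following properties.

**(a)** If the inputs are independent and uniform, then $F$ is indistinguishable from a uniform element of $\mathcal P_N^M$.

**(b)** If the inputs are independent $\eta$-noisy equations for a fixed $\mathbf u$, with $\eta\leq n^{\gamma-1}$, then $\Pr[F(\mathbf u)\neq\mathbf 0]\leq n^{-\gamma}$. The distribution of $F(\mathbf u)$ does not depend on $\mathbf u$.

**(c)** If $q=2$, then in the situation of (b) we have $F\approx U+F(\mathbf u)$, where $U$ is an independent uniform element of $\mathcal P_N(\mathbf u)^M$.

*Proof.* We use induction on $N$. For $N=1$, the procedure returns $M$ of its inputs, and all three properties hold with $\gamma=\varepsilon/2$.

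Let $N\geq2$. Apply Theorem 2 with

$$\alpha=N-\varepsilon,\qquad\beta=N-1,\qquad\kappa=1-\varepsilon/2,\qquad I=M,\qquad J=(n+1)^{N-1}.$$

For some $0<\varepsilon'<1$ we obtain a $k$-hidden matrix of rank at most $r$, where

$$k=\lceil n^{1-\varepsilon/2}\rceil,\qquad r=\lfloor n^{N-1-\varepsilon'}\rfloor.$$

Let $\mathcal D$ be the distribution from Lemma 3. By induction, there is a procedure for $(N-1,\varepsilon')$, with constant $\gamma'$. The procedure for $(N,\varepsilon)$ is Algorithm 1.

> **Algorithm 1:** Construction of $M$ equations of degree $N$
>
> **Input:** a supply of affine functions
>
> **Output:** $F\in\mathcal P_N^M$
>
> 1. Take $4n$ input functions $y_1,\ldots,y_{4n}$.
> 2. For $i\leq2k$, draw $Z_i\in\mathcal P_{N-1}^M$ uniformly.
> 3. For $2k<i\leq4n$, draw $\mathbf C_i\sim\mathcal D$. Compute $B_i\in\mathcal P_{N-1}^r$ by running the procedure for $(N-1,\varepsilon')$ on fresh inputs.
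> 4. Return
> $$F=\sum_{i\leq2k}y_iZ_i+\sum_{i>2k}y_i\,\mathbf C_iB_i.\tag{6}$$

The recursion has constant depth, so the procedure is efficient.

*Property (a).* By induction we may replace the $B_i$ by uniform systems. Select $k$ terms from the first sum in (6) and $2n-k$ from the second. Their sum is distributed as the image of (5), with $V=\mathcal P_1$, under two linear maps. The first applies a fixed surjection $\mathbb F^J\to\mathcal P_{N-1}$ to each row. The second is the multiplication $\mathcal P_1\otimes\mathcal P_{N-1}\to\mathcal P_N$, which is also surjective. By Lemma 3, the selected sum is indistinguishable from uniform. Adding the other terms, which are independent of it, preserves this.

*Property (b).* Put $e_i=y_i(\mathbf u)$. Then

$$F(\mathbf u)=\sum_{i\leq2k}e_iZ_i(\mathbf u)+\sum_{i>2k}e_i\,\mathbf C_iB_i(\mathbf u).$$

By induction, the distribution of this vector does not depend on $\mathbf u$. Choose $0<\gamma<\min(\varepsilon/4,\gamma'/2)$. Since $e_i$ and $B_i$ are independent,

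$$\Pr[F(\mathbf u)\neq\mathbf 0]\leq2k\eta+4n\eta\,n^{-\gamma'}\leq4n^{\gamma-\varepsilon/2}+4n^{\gamma-\gamma'}\leq n^{-\gamma}.$$

*Property (c).* Let $q=2$ and condition on $e_1,\ldots,e_{4n}$. With overwhelming probability we can select $k$ indices $i\leq2k$ and $2n-k$ indices $i>2k$, all with $e_i=0$. Write $F=F'+F''$, where $F'$ is the sum of the selected terms. The two parts are conditionally independent, and $F(\mathbf u)=F''(\mathbf u)$.

For a selected index, $y_i$ is uniform in $\mathcal P_1(\mathbf u)$. By induction we may replace $B_i$ by $U_i+\mathbf c_i$, where $U_i$ is uniform in $\mathcal P_{N-1}(\mathbf u)^r$ and $\mathbf c_i\in\mathbb F_2^r$ is independent of $U_i$. As functions over $\mathbb F_2$ we have $y_i^2=y_i$, so

$$y_i\,(U_i+\mathbf c_i)=y_i\,(U_i+y_i\mathbf c_i).\tag{7}$$

The system $U_i+y_i\mathbf c_i$ is uniform in $\mathcal P_{N-1}(\mathbf u)^r$ and independent of $(y_i,\mathbf C_i)$. Hence, in $F'$, we may take every $B_i$ uniform in $\mathcal P_{N-1}(\mathbf u)^r$. The same identity lets us take every $Z_i$ in $F'$ uniform in $\mathcal P_{N-1}(\mathbf u)^M$.

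The multiplication map

$$\mathcal P_1(\mathbf u)\otimes\mathcal P_{N-1}(\mathbf u)\to\mathcal P_N(\mathbf u)$$

is surjective. Indeed, its image contains all monomials of degree $2,\ldots,N$ in the functions $z_j-u_j$. It also contains those of degree one, because they equal their squares.

As in (a), Lemma 3 now gives $F'\approx U$, with $U$ uniform in $\mathcal P_N(\mathbf u)^M$. Thus $F\approx U+F''$. Finally, $F''-F''(\mathbf u)$ belongs to $\mathcal P_N(\mathbf u)^M$ and is absorbed by $U$. □

### 3.4. Proof of Theorem 1

Equations can be discarded, so for indistinguishability we may take $M=\lfloor n^{N-\varepsilon}\rfloor$. Let $\mathsf{Null}$ be the uniform distribution on $\mathcal P_N^M$. Let $\mathsf{Planted}$ be the distribution obtained by drawing $\mathbf u$ uniformly and then a uniform element of $\mathcal P_N(\mathbf u)^M$.

Run Algorithm 1 on $n^{\gamma-1}$-noisy equations for a uniform $\mathbf u$. Multiply the output by a uniform invertible $\mathbf P\in\mathbb F_2^{M\times M}$. By $\mathrm{LPN}_2$ and Lemma 4(a),

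$$\mathbf PF\approx\mathsf{Null}.$$

Let $\pi=\Pr[F(\mathbf u)\neq\mathbf 0]$. If $F(\mathbf u)\neq\mathbf 0$, then $\mathbf PF(\mathbf u)$ is a uniform nonzero vector, which is within statistical distance $2^{-M}$ of a uniform vector. Adding a uniform constant vector to a uniform element of $\mathcal P_N(\mathbf u)^M$ gives $\mathsf{Null}$. Lemma 4(b) and (c) therefore yield

$$\mathbf PF\approx(1-\pi)\,\mathsf{Planted}+\pi\,\mathsf{Null},$$

where the right-hand side is a mixture. Since $\pi\leq n^{-\gamma}\leq1/2$, comparing the two relations gives

$$\mathsf{Planted}\approx\mathsf{Null}.\tag{8}$$

*The symmetric version.* The linear map that sends $(\mathbf A,\mathbf b)$ to the function $\mathbf z\mapsto\mathbf A\mathbf z^{\otimes N}-\mathbf b$ is onto $\mathcal P_N^M$, because $z_j^2=z_j$. Choosing a uniform preimage turns $\mathsf{Null}$ into a uniform pair $(\mathbf A,\mathbf b)$. It turns $\mathsf{Planted}$ into $(\mathbf A,\mathbf A\mathbf u^{\otimes N})$, with $\mathbf A$ uniform and independent of $\mathbf u$. So (8) proves the symmetric version.

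*The general version.* Draw uniform invertible $n\times n$ matrices $\mathbf P_1,\ldots,\mathbf P_N$, and a sum $\mathbf x'$ of $R-1$ terms with uniform factor vectors. Replace $(\mathbf A,\mathbf b)$ by

$$\mathbf A'=\mathbf A(\mathbf P_1\otimes\cdots\otimes\mathbf P_N)^{-1},\qquad\mathbf b'=\mathbf b+\mathbf A'\mathbf x'.$$

A uniform pair stays uniform. A symmetric instance becomes $(\mathbf A',\mathbf A'\mathbf x)$ with

$$\mathbf x=\mathbf P_1\mathbf u\otimes\cdots\otimes\mathbf P_N\mathbf u+\mathbf x',$$

where $\mathbf A'$ is uniform and independent of $\mathbf x$. For $\mathbf u\neq\mathbf 0$, the $\mathbf P_j\mathbf u$ are independent uniform nonzero vectors. The result is thus within statistical distance $O(2^{-n})$ of a random binary LS-CPD.

*Recovery.* The first assertion also holds for $M+n\leq n^{N-\varepsilon/2}$ equations. Run a recovery algorithm on the first $M$ equations and check its output against the last $n$. For a uniform right-hand side, the check succeeds with probability at most $2^{-n}$. It must therefore succeed with negligible probability on a planted instance as well. □

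## 4. APPLICATIONS

Subsection 4.1 treats the MQ problem, including square systems. Subsection 4.2 returns to the real LS-CPDs of [1].

### 4.1. Random quadratic systems

A square system may have several solutions, so the natural task is to find any one of them.

**Corollary 1.** Assume $\mathrm{LPN}_2$. Fix $N\geq2$ and $0<\varepsilon<1$, and let $n\leq M\leq n^{N-\varepsilon}$. Given a symmetric random binary LS-CPD $(\mathbf A,\mathbf b)$, every efficient algorithm finds a vector $\mathbf z$ with $\mathbf A\mathbf z^{\otimes N}=\mathbf b$ with only negligible probability.

*Proof.* Suppose an algorithm succeeds with probability $p$. The expected number of solutions is at most $1+2^{n-M}\leq2$. By Markov's inequality, with probability at least $p/2$ the algorithm succeeds and there are at most $4/p$ solutions. Given $(\mathbf A,\mathbf b)$, the planted vector $\mathbf u$ is uniform among the solutions. The algorithm therefore returns $\mathbf u$ with probability at least $p^2/8$. The check with $n$ additional equations from Subsection 3.4 shows that this probability is negligible. □

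For $N=2$ and $M=n$, this says that $n$ uniformly random quadratic forms in $n$ binary variables define a one-way function under $\mathrm{LPN}_2$. Under the same assumption, Theorem 1 shows that $n^{2-\varepsilon}$ such forms define a pseudorandom generator.

### 4.2. Algebraic methods for real LS-CPDs

A *rational algorithm* starts from its real inputs and the constants $0$ and $1$. It uses exact arithmetic operations and comparisons, each at unit cost. This covers the computation of minors and null spaces and the solution of linear systems. In particular, it covers the computation of $\mathbf x$ in [1, Algorithm 1].

**Corollary 2.** Assume $\mathrm{LPN}_q$ for every sequence of primes $q$ of polynomially bounded bit length. Fix $N\geq2$ and $0<\varepsilon<1$, and let $R\geq1$ and $M\leq n^{N-\varepsilon}$. For all large $n$, a rational algorithm of polynomial cost recovers $\mathbf x$ exactly from $(\mathbf A,\mathbf A\mathbf x)$ only for a set of coefficient matrices and factor vectors of Lebesgue measure zero.

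*Proof.* For convenience, let the factor vectors have length $n+1$. Suppose the algorithm succeeds on a set of positive measure for infinitely many $n$. For each such $n$, a single computation path succeeds on a set of positive measure.

Keep numerators and denominators separately along this path. The output then has the form $\mathbf p(\mathbf A,\mathbf b)/D(\mathbf A,\mathbf b)$, with integer polynomials $\mathbf p$ and $D\neq0$. Append an equation $\mathbf a^{\mathrm T}\mathbf x=b_{M+1}$ and put

$$Q=\mathbf a^{\mathrm T}\mathbf p(\mathbf A,\mathbf b)-b_{M+1}D(\mathbf A,\mathbf b).$$

This is a nonzero integer polynomial, computed by a polynomial number $s$ of additions, subtractions and multiplications. Substitute $\mathbf b=\mathbf A\mathbf x$ and $b_{M+1}=\mathbf a^{\mathrm T}\mathbf x$, with $\mathbf x$ as in (1). The resulting polynomial vanishes on a set of positive measure, so it is identically zero. Hence, over every field, $Q$ vanishes on every system of $M+1$ equations that has a rank-1 solution.

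The degree of $Q$ is at most $2^s$, and its coefficients have absolute value at most $2^{2^s}$. A nonzero coefficient thus has at most $2^s$ prime divisors. By Chebyshev's estimates, there is a prime $q>2^{s+1}$ with $O(s)$ bits such that $Q\not\equiv0\pmod q$.

Apply Lemma 4 over $\mathbb F_q$ with $\varepsilon/2$ in place of $\varepsilon$, and keep $M+1$ of the output equations. Choose a uniform pair $(\mathbf A',\mathbf b')$ subject to

$$F(\mathbf z)=\mathbf A'\,(1,\mathbf z)^{\otimes N}-\mathbf b',$$

and test whether $Q(\mathbf A',\mathbf b')=0$.

For inputs that are $n^{\gamma-1}$-noisy equations, the test succeeds with probability $1-o(1)$ by Lemma 4(b). For uniform inputs, $(\mathbf A',\mathbf b')$ is indistinguishable from uniform by Lemma 4(a). The Schwartz–Zippel lemma then bounds the success probability by $1/2+o(1)$. This contradicts $\mathrm{LPN}_q$. □

Corollary 2 does not apply to approximate optimization methods. For example, for $N=2$ and Gaussian $\mathbf A$, convex programming needs only $O(Rn)$ equations [21].

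## 5. CONCLUSION AND FUTURE RESEARCH

Under low-noise LPN, random binary LS-CPDs of fixed order and rank need $K^{1-o(1)}$ equations for efficient recovery, although $O(n)$ equations determine the solution. The naive method thus has the optimal exponent among all efficient algorithms. The same reduction derives the hardness of random binary MQ from LPN. With LPN over large prime fields, it also shows that exact rational methods for real data cannot improve on that exponent.

Three questions remain open. First, identity (7) uses $y^2=y$. Over other prime fields, our argument produces systems that look uniform and are solvable with probability $1-o(1)$, but it does not reach the uniform planted distribution. Second, we use noise rates $k^{-\theta}$ with $\theta$ close to one, and it would be valuable to reach $\theta=1/2$. Third, the reduction is asymptotic and incurs large polynomial losses. A much tighter reduction would be needed to draw conclusions at practical sizes.

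## REFERENCES

1. Boussé M, Vervliet N, Domanov I, Debals O, De Lathauwer L. Linear systems with a canonical polyadic decomposition constrained solution: algorithms and applications. *Numerical Linear Algebra with Applications* 2018; **25**(6):e2190.
2. Breiding P, Gesmundo F, Michałek M, Vannieuwenhoven N. Algebraic compressed sensing. arXiv:2108.13208.
3. Johnston N, Lovitz B, Vijayaraghavan A. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. *FOCS* 2023; arXiv:2212.03851.
4. Dastidar J, Weicht T, Wein AS. Improving the threshold for finding rank-1 matrices in a subspace. arXiv:2504.17947.
5. Derksen H, Johnston N, Lovitz B. X-arability of mixed quantum states. arXiv:2409.18948.
6. Buss JF, Frandsen GS, Shallit JO. The computational complexity of some problems of linear algebra. *Journal of Computer and System Sciences* 1999; **58**(3):572–596.
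7. Courtois N, Klimov A, Patarin J, Shamir A. Efficient algorithms for solving overdefined systems of multivariate polynomial equations. *EUROCRYPT* 2000.
8. Berbain C, Gilbert H, Patarin J. QUAD: a practical stream cipher with provable security. *EUROCRYPT* 2006.
9. Courtois N. Efficient zero-knowledge authentication based on a linear algebra problem MinRank. *ASIACRYPT* 2001.
10. Gaborit P, Zémor G. On the hardness of the decoding and the minimum distance problems for rank codes. *IEEE Transactions on Information Theory* 2016; **62**(12):7245–7252.
11. Briaud P, Øygarden M. A new algebraic approach to the regular syndrome decoding problem and implications for PCG constructions. *EUROCRYPT* 2023.
12. Jain A, Lin H, Sahai A. Indistinguishability obfuscation from well-founded assumptions. *STOC* 2021; arXiv:2008.09317.
13. Alekhnovich M. More on average case vs approximation complexity. *FOCS* 2003.
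14. Vaikuntanathan V, Zamir O. Improving algorithmic efficiency using cryptography. Preprint, 2025.
15. Braverman M, Newman S. Practical secure delegated linear algebra with trapdoored matrices. Preprint, 2025.
16. Christ M, Gunn S. Pseudorandom error-correcting codes. *CRYPTO* 2024; arXiv:2402.09370.
17. Blum A, Furst M, Kearns M, Lipton RJ. Cryptographic primitives based on hard learning problems. *CRYPTO* 1993.
18. Prange E. The use of information sets in decoding cyclic codes. *IRE Transactions on Information Theory* 1962; **8**(5):5–9.
19. Coppersmith D. Rapid multiplication of rectangular matrices. *SIAM Journal on Computing* 1982; **11**(3):467–471.
20. Le Gall F. Faster algorithms for rectangular matrix multiplication. *FOCS* 2012.
21. Candès EJ, Plan Y. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory* 2011; **57**(4):2342–2359.
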